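\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{The smoothed complexity of descent methods for DC programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smoothed iteration-complexity of descent methods for minimizing a difference $g-h$ of convex functions. Both functions may be non-smooth, $g$ may encode convex constraints, and neither definability nor the Kurdyka--\L ojasiewicz (K\L) property is assumed. Suppose that the subgradients of $h$ lie in an $r$-dimensional ball of radius $G$, and add to the objective a Gaussian linear term with standard deviation $\sigma$. Then the expected number of iterations that decrease the objective by at least $\epsilon$ is $O\big((1+G/\sigma)^r\log(1/\epsilon)\big)$, whereas the worst case is polynomial in $1/\epsilon$. The bound covers the DC algorithm, its boosted version and the boosted scaled subgradient method, even when the initial point is chosen after the perturbation. A linearly constrained example with a fixed initial point attains it, up to a factor depending only on $r$. The K\L{} theory cannot yield this bound: we construct a DC function on the plane for which, on a set of perturbations of positive measure, the K\L-property fails at the minimizer and the DC algorithm can converge arbitrarily slowly.
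\end{abstract}

\section{Introduction}
This paper concerns the number of iterations that descent methods need for the DC problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x),
\end{equation}
where $g$ and $h$ are convex. The basic method is the DC algorithm (DCA), which linearizes $h$ and solves the remaining convex problem; see the survey \cite{LP}, which also describes applications. The boosted DC algorithm (BDCA) continues each DCA step by a line search \cite{AV}. For smooth $g$, Ferreira, Santos and Souza \cite{FSS} replaced the convex subproblem by a scaled subgradient step, obtaining the boosted scaled subgradient method (BSSM).

Two kinds of guarantees are known for these methods, and \cite{FSS} gives both. The first says that a step shorter than $\epsilon$ occurs within $O(\epsilon^{-2})$ iterations; see also \cite{AKT,AKZ,GT}. This order is sharp in one variable, even with a boost or a secant correction \cite[Theorem~4.1]{An}. The second gives linear convergence under the K\L-property with exponent $1/2$; see also \cite{AV,LHP}. The first is far from computational experience: at the tolerance $10^{-7}$ reached in the experiments of \cite{FSS}, it allows about $10^{14}$ iterations. The second agrees with experience, but rests on a hypothesis that the DC structure does not supply. One would like to know what that structure alone implies for a typical problem.

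Our aim is to answer this question in the sense of smoothed analysis \cite{ST}. An adversary chooses $g$ and $h$, and the objective is then tilted to
\begin{equation}\label{tilt}
\phi_v(x):=g(x)-h(x)-\langle v,x\rangle,\qquad v\sim\mathcal N(0,\sigma^2I).
\end{equation}
After seeing $v$, the adversary also chooses the initial point, the subgradients, the scale matrices and the step sizes. Let $N_\epsilon(v)$ be the largest possible number of iterations in a given compact set that decrease $\phi_v$ by at least $\epsilon$. Suppose that the subgradients of $h$ on this set lie in an $r$-dimensional ball of radius $G$; one can always take $r=n$. We prove that
\begin{equation}\label{main}
\E\,N_\epsilon(v)\le C_r\Big(1+\frac G\sigma\Big)^r\log\frac{4\Delta}{\epsilon},
\end{equation}
where $\Delta$ bounds the expected range of the objective (Theorem~\ref{th:upper}). For DCA and BDCA the constant depends on $r$ only, so $g$ and $n$ enter only through the logarithm. The factor $(G/\sigma)^r$ and the logarithm are both necessary, even for a fixed initial point (Theorem~\ref{th:lower}).

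It is natural to suspect that \eqref{main} holds because almost every tilt has K\L{} exponent $1/2$. When $\nabla g$ is Lipschitz, as in \cite{FSS}, almost every tilt does have this exponent (Proposition~\ref{pr:KL}). When $\nabla g$ is merely continuous, the K\L-property can fail altogether on a set of tilts of positive measure, and the iterates obey no rate of convergence (Theorem~\ref{th:noKL}). Our proof of \eqref{main} uses instead a quantitative Sard theorem: on average over $v$, the $\delta$-critical values of $\phi_v$ fill boundedly many intervals of length $O(\delta)$, uniformly in $\delta$.

The closest earlier results are of three types. Cortild and Cartis \cite{CC} obtain logarithmic smoothed bounds by adding a random convex quadratic to smooth functions that are convex or radially monotone, and \cite{AMR} gives a smoothed analysis of the $k$-means method. Drusvyatskiy, Ioffe and Lewis \cite{DIL} show that generic tilts of a semialgebraic function have only strongly regular critical points; this is a qualitative statement, and they note that it fails without semialgebraicity. Finally, Fu, Pokorn\'y and Rataj \cite{FPR}, building on \cite{ELR,PZ}, prove that the subdifferential graph of a DC function has locally finite $n$-dimensional Minkowski content. Our covering argument adapts the cap coverings of Ewald, Larman and Rogers \cite{ELR}, and the use of such coverings for DC functions is due to \cite{FPR,PZ}. To count iterations we need to control approximate subgradients and objective values as well. Measuring near-critical values is an idea of Yomdin \cite{Y} for smooth maps.

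Section~\ref{s:pre} collects the tools we use, and Section~\ref{s:prob} states the assumptions. Section~\ref{s:main} presents the methods, the Sard theorem, the complexity bound and the results on the K\L-property. Section~\ref{s:lower} proves the lower bound, and Section~\ref{s:concl} lists what remains open.

\section{Preliminaries}\label{s:pre}
We use standard convex analysis as in \cite{RW}. The indicator function of a set $C$ is $\iota_C$, and $\osc_Xf:=\sup_Xf-\inf_Xf$. When we work in an affine subspace of dimension $r$, $|\cdot|$ denotes $r$-dimensional Lebesgue measure.

\begin{definition}
Let $f$ be proper, lower semicontinuous and convex, with conjugate $f^*$. Its Fenchel--Young gap at $x\in\dom f$ is
\[
e_f(x,p):=f(x)+f^*(p)-\langle p,x\rangle\in[0,+\infty].
\]
\end{definition}
The function $e_f(x,\cdot)$ is convex and lower semicontinuous, and it vanishes exactly on $\partial f(x)$.

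\begin{theorem}[Minkowski; Rogers and Shephard; see \cite{Sch}]\label{th:geom}
Let $D\subset\R^r$ be a compact convex set with nonempty interior and centroid $c$. Then
\begin{enumerate}
\item[(i)] $c-(q-c)/r\in D$ for every $q\in D$;
\item[(ii)] $|D-D|\le\binom{2r}{r}|D|\le4^r|D|$.
\end{enumerate}
\end{theorem}

The next statement follows from Rademacher's theorem and the area formula.

\begin{theorem}[see \cite{EG}]\label{th:area}
Let $V:\R^n\to\R^n$ be Lipschitz. For almost every $v$, the map $V$ has an invertible derivative at every point of $V^{-1}(v)$.
\end{theorem}

We write $\partial_c$ for the Clarke subdifferential. If $g$ is continuously differentiable, then $\partial_c\phi_v(x)=\nabla g(x)-\partial h(x)-v$.

\begin{definition}[see {\cite[Section~4.3]{FSS}}]
A locally Lipschitz function $f$ has the K\L-property at $x^*$ if
\[
\chi'\big(f(x)-f(x^*)\big)\dist\big(0,\partial_cf(x)\big)\ge1
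\]
for all $x$ near $x^*$ with $f(x)>f(x^*)$. Here $\chi$ is some continuous concave function on an interval $[0,\eta)$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\eta)$. The exponent is $1/2$ if $\chi$ can be taken to be a multiple of the square root.
\end{definition}

\section{The perturbed DC problem and assumptions}\label{s:prob}
We study the functions $\phi_v$ of \eqref{tilt} under the following assumptions.
\begin{enumerate}
\item[(H1)] $g:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $h:\R^n\to\R$ is convex.
\item[(H2)] $X\subset\dom g$ is a compact set on which $\phi$ is bounded. All subgradients of $h$ at points of $X$ lie in a closed ball $W$ of radius $G$ in an affine subspace of dimension $r\ge1$.
\end{enumerate}

\begin{remark}
Assumption (H1) allows any closed convex constraint to be absorbed into $g$. Assumption (H2) only names the region in which iterations are counted and the associated constants. Since $\partial h$ is locally bounded, its second part always holds with $r=n$.
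\end{remark}

\begin{example}
If $h(x)=\tilde h(Ax)$, then one can take $r=\operatorname{rank}A$, whatever the dimension $n$. In the planar source location problem $\phi(x)=\sum_i(c_i-\|x-b_i\|)^2$ with $c_i\ge0$, considered in \cite{FSS}, one can take $h(x)=2\sum_ic_i\|x-b_i\|$, $r=2$ and $G=2\sum_ic_i$.
\end{example}

\begin{definition}
The criticality gap of $\phi_v$ at $x\in\dom g$ is
\[
\Gamma_v(x):=\min_{w\in\partial h(x)}e_g(x,w+v).
\]
The point $x$ is $\delta$-critical if $\Gamma_v(x)\le\delta$, and critical if $\Gamma_v(x)=0$.
\end{definition}
The minimum is attained because $\partial h(x)$ is compact. Criticality is the usual condition $\partial g(x)\cap(\partial h(x)+v)\ne\emptyset$.

\section{Descent methods under a random tilt}\label{s:main}
Our analysis applies to every instance of the following conceptual algorithm.

\begin{algorithm}[ht]
\caption{Descent method for $\phi_v$}\label{alg}
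\begin{algorithmic}[1]
\STATE Fix $\theta\in(0,1]$, choose $x^0\in\dom g$ and set $k=0$.
\STATE Choose any $x^{k+1}$ such that $\delta_k:=\phi_v(x^k)-\phi_v(x^{k+1})\ge\theta\,\Gamma_v(x^k)$.
\STATE Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

A finite or infinite sequence produced by Algorithm~\ref{alg} is called a \emph{$\theta$-run}. Each of the methods below chooses $w^k\in\partial h(x^k)$, computes a point $y^k$ and puts $d^k:=y^k-x^k$. It then sets $x^{k+1}:=y^k+\lambda_kd^k$, for some $\lambda_k\in[0,\lambda_{\max}]$ with $\phi_v(x^{k+1})\le\phi_v(y^k)$.
\begin{itemize}
\item In BDCA, $y^k$ minimizes $g-\langle w^k+v,\cdot\rangle$. DCA is the case $\lambda_k=0$.
\item In BSSM, $g=g_0+\iota_C$, where $C$ is closed and convex, and $g_0$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The point $y^k$ minimizes over $C$ the model
\[
\psi_k(x):=\langle\nabla g_0(x^k)-w^k-v,x-x^k\rangle+\frac1{2\beta_k}\langle H_k(x-x^k),x-x^k\rangle .
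\]
Here $0\prec\omega I\preceq H_k\preceq\varpi I$, $0<\beta_{\min}\le\beta_k\le\beta_{\max}$ and $\beta_{\max}(L-\mu_h)\le\omega$, where $\mu_h\ge0$ is a modulus of convexity of $h$. This includes both algorithms of \cite{FSS}.
\end{itemize}

\begin{proposition}\label{pr:runs}
The following statements hold.
\begin{enumerate}
\item[(i)] DCA and BDCA generate $1$-runs. If $g$ is $\mu$-strongly convex, then $\delta_k\ge\alpha\|d^k\|^2$ with $\alpha=\mu/2$.
\item[(ii)] BSSM generates $\theta$-runs with $\theta=\min\{1,\mu\beta_{\min}/\varpi\}$, and $\delta_k\ge\alpha\|d^k\|^2$ with $\alpha=\omega/(2\beta_{\max})$.
\end{enumerate}
\end{proposition}

\begin{proof}
In item (i), the subgradient inequality for $h$ gives
\[
\delta_k\ge g(x^k)-g(y^k)+\langle w^k+v,d^k\rangle=e_g(x^k,w^k+v)\ge\Gamma_v(x^k).
\]
Under strong convexity, the middle expression is at least $\frac\mu2\|d^k\|^2$.

In item (ii), the bound on $\beta_{\max}$ gives $\phi_v\le\phi_v(x^k)+\psi_k$ on $C$. Hence $\delta_k\ge-\psi_k(y^k)$. For every $z\in C$, the choice of $\theta$ and the strong convexity of $g_0$ yield
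\begin{align*}
\psi_k(y^k)\le\psi_k\big(x^k+\theta(z-x^k)\big)
&\le\theta\Big[\langle\nabla g_0(x^k)-w^k-v,z-x^k\rangle+\frac\mu2\|z-x^k\|^2\Big]\\
&\le\theta\big[g(z)-g(x^k)-\langle w^k+v,z-x^k\rangle\big].
\end{align*}
The infimum of the last bracket over $z$ is $-e_g(x^k,w^k+v)$, which proves the first claim. The second follows from $\psi_k(x^k)=0$ and the strong convexity of $\psi_k$.
\end{proof}

\subsection{A quantitative Sard theorem}
The next theorem is the main tool. Its essential feature is that the bound \eqref{sumV} depends neither on $\delta$ nor on the functions. Put
\[
M:=16(r+1).
\]

\begin{theorem}\label{th:sard}
Assume \textup{(H1)}. Let $S$ be a linear subspace of dimension $r$, and let $W$ and $\Sigma$ be compact convex sets, each contained in a translate of $S$. For every $\delta>0$ there are countably many points $x_i\in\dom g$ and compact convex sets $V_i\subset\Sigma+S$ such that
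\begin{equation}\label{sumV}
\sum_i|V_i|\le(8M)^r\,|2W+\Sigma|,
\end{equation}
and such that the following holds for almost every $v\in\Sigma$. If $x\in\dom g$ and $w\in W$ satisfy
\begin{equation}\label{near}
e_g(x,w+v)\le\delta,\qquad e_h(x,w)\le\delta,
\end{equation}
then there is an index $i$ with $v\in V_i$ and $|\phi_v(x)-\phi_v(x_i)|\le M\delta$.
\end{theorem}

\begin{proof}
Let $A:=(W+\Sigma)\cap\dom g^*$ and $B:=W\cap\dom h^*$. Condition \eqref{near} forces $v\in A-B$. If $A+B$ is empty or has dimension less than $r$, the same is true of $A-B$, and the empty family suffices. Assume therefore that $A+B$ has dimension $r$.

\emph{Step 1: the family.} Call $x\in\dom g$ admissible if there are $a_x\in A$ and $b_x\in B$ with $e_g(x,a_x)\le\delta$ and $e_h(x,b_x)\le\delta$. For such $x$, define the compact convex sets
\[
A_x:=\{a\in A:e_g(x,a)\le2\delta\},\qquad B_x:=\{b\in B:e_h(x,b)\le2\delta\},\qquad D_x:=A_x+B_x .
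\]
By convexity, $A_x$ contains an initial part of the segment from $a_x$ to any point of $A$. So $A_x$ has the same affine hull as $A$, and likewise for $B_x$ and $B$. Hence $|D_x|>0$. Let $c_x$ be the centroid of $D_x$, and put
\[
K_x:=\tfrac12(c_x+D_x)\subset D_x\subset2W+\Sigma .
\]
Choose a maximal family of admissible points $x_i$ for which the sets $K_{x_i}$ are pairwise disjoint. It is countable, and
\begin{equation}\label{pack}
\sum_i|D_{x_i}|=2^r\sum_i|K_{x_i}|\le2^r|2W+\Sigma| .
\end{equation}
For $y=x_i$, define
\[
V_i:=\big(a_y+M(A_y-a_y)\big)-\big(b_y+M(B_y-b_y)\big).
\]
This set lies in the affine hull of $A-B$, which is $\Sigma+S$. Since $D_y$ contains a translate of $A_y$ and a translate of $B_y$, the set $V_i$ lies in a translate of $M(D_y-D_y)$. Theorem~\ref{th:geom}(ii) gives $|V_i|\le(4M)^r|D_y|$, and \eqref{sumV} follows from \eqref{pack}.

\emph{Step 2: transfer of approximate subgradients.} Suppose that \eqref{near} holds, and put $a:=w+v$ and $b:=w$. Then $x$ is admissible. By maximality there are $y=x_i$ and $p\in K_x\cap K_y$. The affine function
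\[
\ell(q):=(g+h)(y)-(g+h)(x)-\langle q,y-x\rangle
\]
satisfies, for all $a'\in A$ and $b'\in B$,
\begin{equation}\label{ident}
e_g(y,a')+e_h(y,b')=e_g(x,a')+e_h(x,b')+\ell(a'+b').
\end{equation}
All four gaps are nonnegative. Hence $\ell\ge-4\delta$ on $D_x$, and $\ell\le4\delta$ on $D_y$.

Thus $f:=\ell+4\delta$ is nonnegative on $D_x$, and $f(p)\le8\delta$. Since $p$ is the midpoint of $c_x$ and a point of $D_x$, we get $f(c_x)\le16\delta$. For $q\in D_x$, Theorem~\ref{th:geom}(i) gives $f(c_x-(q-c_x)/r)\ge0$, that is,
\[
f(q)\le(r+1)f(c_x)\le M\delta .
\]
Taking $q=a+b$ and using \eqref{ident}, we obtain
\begin{equation}\label{transfer}
e_g(y,a)+e_h(y,b)\le(M-2)\delta .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{transfer} and convexity, $a_y+(a-a_y)/M\in A_y$ and $b_y+(b-b_y)/M\in B_y$. Therefore $v=a-b\in V_i$. Finally, for every $z\in\dom g$,
\[
\phi_v(z)=e_g(z,a)-e_h(z,b)+h^*(b)-g^*(a).
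\]
Applying this at $z=x$ and $z=y$ gives $|\phi_v(x)-\phi_v(y)|\le\delta+(M-2)\delta\le M\delta$.
\end{proof}

\subsection{Smoothed iteration-complexity bounds}
For $\epsilon>0$, define
\[
N_\epsilon(v):=\sup\ \#\{k:\ x^k\in X,\ \delta_k\ge\epsilon\},
\]
where the supremum is over all $\theta$-runs for $\phi_v$. The superlevel sets of $N_\epsilon$, and of the similar counts below, are countable unions of projections of Borel sets. These functions are therefore universally measurable. Our bound uses the constants
\[
\Delta:=\osc_X\phi+\sigma\sqrt n\,\diam X,\qquad
\Theta:=\frac{\big(256(r+1)\big)^{r+1}}{\theta}\Big(1+\frac{4G}\sigma\Big)^r .
\]

\begin{theorem}\label{th:upper}
Assume \textup{(H1)} and \textup{(H2)}, and let $v\sim\mathcal N(0,\sigma^2I)$. Then
\[
\E\,N_\epsilon(v)\le\Theta\log_2\frac{4\Delta}\epsilon,\qquad 0<\epsilon\le\Delta .
\]
\end{theorem}

\begin{proof}
For $t>0$, let $n_t(v)$ be the supremum over all $\theta$-runs of the number of indices $k$ with $x^k\in X$ and $t\le\delta_k<2t$. We first show that $\E\,n_t\le\Theta$.

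Let $S$ be the $r$-dimensional linear subspace parallel to $W$, and condition on the component $v^\perp$ of $v$ orthogonal to $S$. Tile $v^\perp+S$ by a grid of cubes of side $\sigma$ having $v^\perp$ as a vertex. Apply Theorem~\ref{th:sard} to one such cube $\Sigma$, with $\delta:=2t/\theta$.

Each counted iterate lies in $X$ and has $\Gamma_v(x^k)\le\delta$, so it satisfies \eqref{near}. For almost every $v\in\Sigma$, its value $\phi_v(x^k)$ thus lies within $M\delta$ of $\phi_v(x_i)$, for some $i$ with $v\in V_i$. The values of two counted iterates differ by at least $t$, because $\phi_v$ is nonincreasing along the run. An interval of length $2M\delta$ therefore contains at most $4M/\theta+1\le5M/\theta$ of them. Since $2W+\Sigma$ lies in a cube of side $4G+\sigma$,
\[
\int_\Sigma n_t(v)\,dv\le\frac{5M}\theta\sum_i|V_i|\le\frac{5M}\theta(8M)^r(4G+\sigma)^r .
\]
The maxima of the standard normal density on the intervals $[j,j+1]$, $j\in\Z$, sum to at most $1+2/\sqrt{2\pi}<2$. So the maxima of the conditional density of $v$ on the cubes sum to at most $(2/\sigma)^r$. It follows that
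\[
\E\,n_t\le\frac{5M}\theta(16M)^r\Big(1+\frac{4G}\sigma\Big)^r\le\Theta .
\]

Next, the iterates in $X$ with $\delta_k\ge\Delta$ have values at least $\Delta$ apart. There are at most $1+\osc_X\phi_v/\Delta$ of them, and the expectation of this quantity is at most $2$. Every other iterate counted by $N_\epsilon$ is counted by $n_t$ for some $t=2^j\epsilon$ with $0\le j<\lceil\log_2(\Delta/\epsilon)\rceil$. Hence
\[
\E\,N_\epsilon\le2+\Theta\lceil\log_2(\Delta/\epsilon)\rceil\le\Theta\log_2(4\Delta/\epsilon).\qedhere
\]
\end{proof}

In \cite[Section~4.2]{FSS}, the quantity $\min_{k\le N}\|d^k\|$ is shown to be $O(N^{-1/2})$. After a random tilt it is exponentially small.

\begin{corollary}\label{co:exp}
In the setting of Theorem~\ref{th:upper}, consider a method from Proposition~\ref{pr:runs} with $\delta_k\ge\alpha\|d^k\|^2$ and $\alpha>0$. Let $p\in(0,1)$ and $N+1\ge2\Theta/p$. With probability at least $1-p$, every run of the method that stays in $X$ satisfies
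\[
\min_{0\le k\le N}\|d^k\|\le2\sqrt{\Delta/\alpha}\;\,2^{-p(N+1)/(2\Theta)} .
\]
\end{corollary}

\begin{proof}
Take $\epsilon:=4\Delta\,2^{-p(N+1)/\Theta}\le\Delta$. By Theorem~\ref{th:upper} and Markov's inequality, $N_\epsilon\le N$ with probability at least $1-p$. In that event, $\alpha\|d^k\|^2\le\delta_k<\epsilon$ for some $k\le N$.
\end{proof}

\subsection{Convergence rates and the K\L-property}
Theorem~\ref{th:upper} limits the number of long steps, but does not say when they occur. We now show that a Lipschitz gradient of $g$ gives an asymptotic linear rate for almost every tilt, while a continuous gradient gives no rate. The positive statement is a short application of two standard tools, Minty's parametrization and Theorem~\ref{th:area}.

\begin{proposition}\label{pr:KL}
Assume \textup{(H1)}, and let $g$ be finite with $L$-Lipschitz gradient. For almost every $v$, the function $\phi_v$ has K\L{} exponent $1/2$ at every critical point, and its values converge linearly along every bounded infinite $\theta$-run. For the methods of Proposition~\ref{pr:runs} with $\alpha>0$, such a run itself converges R-linearly.
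\end{proposition}

\begin{proof}
The map $P:=(I+\partial h)^{-1}$ is nonexpansive, so $V(z):=\nabla g(P(z))-z+P(z)$ is Lipschitz. Fix $v$ as in Theorem~\ref{th:area}. If $\xi\in\partial_c\phi_v(x)$, then the point $z:=x+\nabla g(x)-v-\xi$ satisfies $P(z)=x$ and $V(z)=v+\xi$.

Let $x^*$ be critical, and let $z^*$ correspond to $(x,\xi)=(x^*,0)$. Since $V'(z^*)$ is invertible, there is $c>0$ such that
\[
\|x-x^*\|\le\|z-z^*\|\le c\|\xi\|
\]
whenever $(x,\xi)$ is near $(x^*,0)$. After enlarging $c$, the bound $\|x-x^*\|\le c\|\xi\|$ holds for all $x$ near $x^*$ and all $\xi\in\partial_c\phi_v(x)$. Criticality and the descent lemma give
\[
\phi_v(x)-\phi_v(x^*)\le\frac L2\|x-x^*\|^2\le\frac{Lc^2}2\|\xi\|^2,
\]
which is the K\L{} inequality with exponent $1/2$. Moreover, $e_g(x,p)\ge\|\nabla g(x)-p\|^2/(2L)$, so $\phi_v(x)-\phi_v(x^*)\le L^2c^2\,\Gamma_v(x)$ near $x^*$.

Along a bounded run the values decrease to a limit $\bar\phi$, and $\Gamma_v(x^k)\to0$. The cluster points form a compact set of critical points with value $\bar\phi$. By a finite covering, there is $c'$ such that $\phi_v(x^k)-\bar\phi\le c'\delta_k$ for all large $k$. This is linear convergence of the values. The last claim follows from $\|x^{k+1}-x^k\|\le(1+\lambda_{\max})\sqrt{\delta_k/\alpha}$.
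\end{proof}

\begin{remark}
The tilt cannot be omitted. The last theorem of \cite[Section~4.3]{FSS} states a linear rate for every K\L{} exponent, but this fails if $\phi(x)=x^4$ near the origin. Indeed, bounded step sizes then give $x^{k+1}/x^k\to1$ from any small $x^0>0$.
\end{remark}

The K\L-property can fail for an individual smooth convex function \cite{BDLM}. In our example the failure persists on a set of tilts of positive measure. The construction needs thin sets that a geometric sequence can visit one after another.

\begin{lemma}\label{le:comb}
There are numbers $\rho_0>\rho_1>\dots>0$, nonempty compact sets $T_k\subset\R$ and a set $\mathcal A\subset[0,1]$ of measure at least $1/2$ with the following property. For every $s^*\in\mathcal A$ there is $t\in[1,2]$ such that the points $s^k:=s^*+2^{-k}t$ satisfy
\[
s^k\in\operatorname{int}T_k,\qquad\dist(s^*,T_k)\ge\rho_k,\qquad\dist(s^l,T_k)\ge\rho_k\quad(l\ne k).
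\]
\end{lemma}

\begin{proof}
For $F\subset\R$, let
\[
Z(F):=\Big\{\frac{s'-\lambda s}{1-\lambda}:\ s,s'\in F,\ \lambda\in\{0,\tfrac12,\tfrac14,\tfrac18,\dots\}\Big\}.
\]
Put $\rho_{-1}:=2$. Given $\rho_{k-1}$, choose a finite set $F_k$ such that every point of $[0,3]$ is within $\rho_{k-1}/8$ of it. For $0<\rho_k\le\rho_{k-1}/4$, set
\[
T_k:=F_k+[-\rho_k,\rho_k],\qquad S_k:=F_k+[-2\rho_k,2\rho_k].
\]
The set $Z(S_k)$ lies within $6\rho_k$ of the countable compact set $Z(F_k)$. We can thus choose $\rho_k$ so small that $|Z(S_k)|\le2^{-k-2}$. Let $\mathcal A:=[0,1]\setminus\bigcup_{k\ge0}Z(S_k)$.

Fix $s^*\in\mathcal A$ and put $J_{-1}:=[1,2]$. Inductively, $s^*+2^{-k}J_{k-1}$ is a subinterval of $[0,3]$ of length $\rho_{k-1}/2$. It contains a closed interval of length $\rho_k$ centered at a point of $F_k$, which we write as $s^*+2^{-k}J_k$. Any $t\in\bigcap_kJ_k$ gives $s^k\in\operatorname{int}T_k$ for all $k$. If $S_k$ contained $s^*$, or a second term $s^l$ of the sequence, then $s^*$ would belong to $Z(S_k)$. This proves the two distance bounds.
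\end{proof}

\begin{theorem}\label{th:noKL}
Let $(\epsilon_k)$ be any positive sequence tending to zero. There are a continuously differentiable strongly convex function $g:\R^2\to\R$, a convex function $h:\R^2\to\R$ and a set $\mathcal V\subset\R^2$ of positive measure with the following property. For every $v\in\mathcal V$ there are points $x^*$ and $x^0$ such that:
\begin{enumerate}
\item[(i)] $\phi_v(x)\ge\phi_v(x^*)+\frac18\|x-x^*\|^2$ for all $x$;
\item[(ii)] every DCA sequence from $x^0$ converges to $x^*$, but $\|x^k-x^*\|\ge\epsilon_k$ for infinitely many $k$;
\item[(iii)] $\phi_v$ does not have the K\L-property at $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=(s,y)$. The $s$-coordinate of the iterates will follow the sequence of Lemma~\ref{le:comb}. While it does so, a succession of barriers will hold back the $y$-coordinate.

\emph{Step 1: the functions.} Let $\gamma_j:=4^{-j}/8$ and $k_0:=0$. For $j=1,2,\dots$, choose $\ell_j>0$, then an integer $k_j>k_{j-1}$, and then $\tau_j$, so that
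\[
\ell_j\le\frac{\gamma_j^2}{49},\qquad \ell_j\le4^{-j}\min\Big\{\tau_i,\frac{\ell_i^2}2\Big\}\quad(1\le i<j),
\]
\[
\epsilon_{k_j}\le\ell_j,\qquad 2^{-k_j}\le\ell_j^2,\qquad\tau_j:=\rho_{k_j}^2/16 .
\]
In particular,
\begin{equation}\label{tail}
\sum_{i>j}2^i\ell_i<\min\{\tau_j,\ell_j^2/2\}.
\end{equation}
Let $E:=\bigcup_{j\ge1}\big(2^{-j}\Z+[0,\ell_j]\big)$ and $Y(q):=\int_0^q\mathbf 1_E$. The set $E$ is periodic and has dense interior, so $Y$ is an increasing $1$-Lipschitz bijection of $\R$. Let $U$ be a primitive of $Y^{-1}$. Then $U$ is continuously differentiable and $1$-strongly convex, and $(U^*)'=Y$. Define
\[
U_j(y):=\max\{by-U^*(b):\ b\in\gamma_j+2^{-j}\Z\}\le U(y),\qquad
T^j:=\bigcup_{k_{j-1}\le k<k_j}T_k,
\]
\[
g(s,y):=\tfrac12s^2+U(y),\qquad g_j(s,y):=\tfrac12s^2-\tfrac12\dist(s,T^j)^2+U_j(y)+\tau_j,
\]
\[
h:=\tfrac12\max\Big\{g,\ \sup_{j\ge1}g_j\Big\}.
\]
Each $g_j$ is convex, since $\frac12s^2-\frac12\dist(s,T^j)^2=\max_{c\in T^j}(cs-\frac12c^2)$. Also $g_j\le g+\tau_1$. So $h$ is finite and convex.

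The set
\[
\mathcal B:=\{q\in[0,1]:\ \dist(q,2^{-j}\Z)>\gamma_j\text{ for all }j\ge1\}
\]
has measure at least $1-\sum_j2^{j+1}\gamma_j=3/4$. Let $\mathcal V:=\frac12(\mathcal A\times\mathcal B)$. Fix $v=\frac12(s^*,q^*)\in\mathcal V$, take $(s^k)$ from Lemma~\ref{le:comb}, and put $x^*:=(s^*,Y(q^*))$ and $x^0:=(s^0,0)$.

\emph{Step 2: the subgradients of $h$.} If $\dist(\bar s,T^j)\ge\rho_{k_j}$, then
\begin{equation}\label{inactive}
g_j(s,y)\le g(s,y)+\tfrac14(s-\bar s)^2\qquad\text{for all }s,y,
\end{equation}
because one of $\dist(s,T^j)$ and $|s-\bar s|$ is at least $\rho_{k_j}/2$. For $\bar s=s^*$ this applies to every $j$, and gives
\begin{equation}\label{limitline}
g\le2h\le g+\tfrac14(s-s^*)^2 .
\end{equation}
Since $g$ is $1$-strongly convex and $\nabla g(x^*)=2v$, we get
\[
\phi_v(x)-\phi_v(x^*)\ge\tfrac14\|x-x^*\|^2-\tfrac18(s-s^*)^2,
\]
which proves (i). By \eqref{limitline}, $\partial h=\{\nabla g/2\}$ on the line $s=s^*$. So $x^*$ is the only critical point on this line.

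Now let $k_{j-1}\le k<k_j$, and put $\widetilde U_j:=\max\{U,U_j+\tau_j\}$. For $\bar s=s^k$, inequality \eqref{inactive} applies to every index other than $j$. Hence, for $s$ in the neighborhood $T_k$ of $s^k$,
\[
0\le2h(s,y)-\tfrac12s^2-\widetilde U_j(y)\le\tfrac14(s-s^k)^2 .
\]
Comparing directional derivatives, we conclude that
\begin{equation}\label{subh}
\partial h(s^k,y)=\{s^k/2\}\times\tfrac12\partial\widetilde U_j(y)\qquad\text{for all }y .
\end{equation}

\emph{Step 3: the barriers.} Put
\[
\bar q_j:=2^{-j}\lfloor2^jq^*\rfloor,\qquad\bar y_j:=Y(\bar q_j),\qquad a_j:=\bar q_j-2^{-j}+\gamma_j .
\]
The sequence $(\bar y_j)$ is nonnegative and nondecreasing. Since $q^*\in\mathcal B$ and $[\bar q_j,\bar q_j+\ell_j]\subset E$,
\begin{equation}\label{barrier}
\tfrac12(a_j+q^*)<\bar q_j,\qquad\bar y_j\le Y(q^*)-\ell_j .
\end{equation}
We claim that $\widetilde U_j$ is differentiable at $\bar y_j$, with derivative $a_j$.

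First, no interval $[c,c+\ell_i]$ with $i\le j$ and $c\in2^{-i}\Z$ meets $(a_j,\bar q_j)$. Otherwise $c\le\bar q_j-2^{-j}$ and $c+\ell_i>a_j$. Then $\ell_i>\gamma_j$, and
\[
0<q^*-c<\ell_i+2^{1-j}=\ell_i+2\sqrt{8\gamma_j}<7\sqrt{\ell_i}\le\gamma_i,
\]
contrary to $q^*\in\mathcal B$. Consequently, the function
\[
D(b):=e_U(\bar y_j,b)=\int_{\bar q_j}^b\big(Y(q)-\bar y_j\big)\,dq
\]
satisfies $D(a_j)\le|E\cap(a_j,\bar q_j)|<\min\{\tau_j,\ell_j^2/2\}$, by \eqref{tail}. On the other hand, $D(b)>D(a_j)$ for $b<a_j$, and $D(b)\ge\ell_j^2/2$ for $b\ge\bar q_j+\gamma_j$. So $a_j$ is the unique maximizer in the definition of $U_j(\bar y_j)$, and $U_j(\bar y_j)+\tau_j>U(\bar y_j)$. This proves the claim.

\emph{Step 4: proof of (ii).} Write a DCA iterate as $x^k=(s^k,y_k)$, and suppose that $k_{j-1}\le k<k_j$ and $y_k\le\bar y_j$. This holds for $k=0$. By \eqref{subh}, the equation $\nabla g(x^{k+1})=w^k+v$ gives
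\[
x^{k+1}=\Big(s^{k+1},\,Y\big(\tfrac12(b+q^*)\big)\Big)\qquad\text{for some }b\in\partial\widetilde U_j(y_k).
\]
Monotonicity of $\partial\widetilde U_j$ gives $b\le a_j$, so $y_{k+1}\le\bar y_j\le\bar y_{j+1}$ by \eqref{barrier}. By induction, $y_k\le\bar y_j$ for all $k\le k_j$. Therefore
\[
\|x^{k_j}-x^*\|\ge\ell_j\ge\epsilon_{k_j}\qquad\text{for every }j .
\]
The sequence is bounded by (i), and its steps tend to zero by Proposition~\ref{pr:runs}. So its cluster points are critical. They lie on the line $s=s^*$, and hence $x^k\to x^*$.

\emph{Step 5: proof of (iii).} Take $k=k_j-1$, and let $z_j$ minimize $\phi_v$ on the half-line $\{s^k\}\times(-\infty,\bar y_j]$. At its endpoint, the $y$-derivative of $\phi_v$ is $\bar q_j-\frac12(a_j+q^*)>0$. So $z_j$ is not the endpoint, and \eqref{subh} gives
\[
\big(\tfrac12(s^k-s^*),0\big)\in\partial_c\phi_v(z_j),\qquad\dist\big(0,\partial_c\phi_v(z_j)\big)\le2^{-k}\le2\ell_j^2 .
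\]
Put $\eta_j:=\phi_v(z_j)-\phi_v(x^*)$. Since $x^k$ lies on the half-line, $\eta_j\le\phi_v(x^k)-\phi_v(x^*)\to0$. By (i) and \eqref{barrier}, $z_j\to x^*$ and $\eta_j\ge\ell_j^2/8$. If the K\L-property held, concavity of $\chi$ would give
\[
\chi(\eta_j)\ge\eta_j\,\chi'(\eta_j)\ge\frac{\ell_j^2/8}{2\ell_j^2}=\frac1{16}
\]
for all large $j$. This contradicts $\chi(\eta_j)\to0$.
\end{proof}

\section{A matching lower bound with linear constraints}\label{s:lower}
We now show that Theorem~\ref{th:upper} is sharp, already for a quadratic minus a piecewise quadratic function under sign constraints. Let $n=r$, write $x=(x_1,x')\in\R\times\R^{r-1}$, and put
\begin{equation}\label{lowdata}
C:=\{x:x'\ge0\},\qquad g:=\tfrac12\|\cdot\|^2+\iota_C,\qquad X:=\{x\in C:\|x\|\le2G\}.
\end{equation}
DCA then sets $x^{k+1}$ equal to the projection of $w^k+v$ onto $C$. This is also BSSM with $H_k=I$, $\beta_k=1$ and $\lambda_k=0$.

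The objective below has about $(G/\sigma)^{r-1}$ parallel valleys, each nearly flat for one narrow range of values of $v_1$. The first two iterations read off $v_1$ and move to the corresponding valley.

\begin{theorem}\label{th:lower}
Let $r\ge1$, $G\ge75r\sigma$, $m:=\lfloor G/(25r\sigma)\rfloor$ and $\kappa:=m^{-r}$. There are a $G$-Lipschitz convex function $h$ and a point $x^0$, both independent of $v$, with the following property. For almost every $v\in[0,\sigma]^r$, the DCA sequence from $x^0$ for the data \eqref{lowdata} is unique, stays in $X$ and satisfies
\begin{equation}\label{slow}
\|x^{k+1}-x^k\|\ge\sigma\kappa\,e^{-\kappa k}\qquad\text{for all }k\ge0 .
\end{equation}
Consequently, if $v\sim\mathcal N(0,\sigma^2I)$ and $0<\epsilon\le\sigma^2(\sigma/G)^{4r}$, then
\begin{equation}\label{lowE}
\E\,N_\epsilon(v)\ge\frac14\Big(\frac G{150\,r\sigma}\Big)^r\log\frac{\sigma^2}\epsilon .
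\end{equation}
\end{theorem}

\begin{proof}
Replacing $h$ by $\sigma^2h(\cdot/\sigma)$ rescales the tilts and the iterates by $\sigma$. So we may assume that $\sigma=1$. Note that $m\ge3$.

\emph{Step 1: the function.} For $z\in\{0,\dots,m-1\}^{r-1}$, let $q_z:=\sum_{l=1}^{r-1}z_lm^{-l}$. These numbers are exactly the multiples of $m^{1-r}$ in $[0,1)$, each taken once. Put $R:=24rm$ and $h:=\max\{h_0,h_1,h_2\}$, where
\begin{align*}
h_0(x)&:=-R(x_1+R)-\langle\mathbf 1,x'\rangle,\\
h_1(x)&:=-3m\big(x_1+\tfrac R2\big)+\max_z\big\{q_z(x_1+R)-\tfrac12q_z^2+4\langle z,x'\rangle\big\},\\
h_2(x)&:=\max_{z,\ |t|\le m}\big\{t(x_1-q_z)-\tfrac{1+\kappa}2t^2+4\langle z,x'\rangle-8\|z\|^2\big\}.
\end{align*}
Thus $h$ is the maximum of a compact family of affine functions, whose slopes have norm at most $25rm\le G$. Wherever the maximizing affine function is unique, $h$ is differentiable with that slope. Let $x^0:=(-2R,0)$.

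For almost every $v=(v_1,v')\in[0,1]^r$ there is a unique $\bar z$ for which $q_{\bar z}$ is nearest to $v_1$. It satisfies
\[
t^*:=(v_1-q_{\bar z})/\kappa\in[-m/2,\,m].
\]

\emph{Step 2: the first two iterations.} At $x^0$ we have $h_0=R^2$, $h_1=\frac92mR$ and $h_2\le m(2R+1)$. So $h_0$ is strictly the largest. Hence $w^0=(-R,-\mathbf 1)$ and $x^1=(-R+v_1,0)$.

At $x^1$ we have $h_0\le0$, $h_2\le m(R+1)$ and $h_1\ge3m(R/2-1)$. So $h_1$ is strictly the largest. Its inner maximum is that of $q_zv_1-\frac12q_z^2$, attained only at $\bar z$. Hence
\[
w^1=(-3m+q_{\bar z},\,4\bar z),\qquad x^2=(-3m+q_{\bar z}+v_1,\ 4\bar z+v').
\]

\emph{Step 3: the valley.} Consider a point $x=(x_1,4\bar z+v')$ with $x_1\ge-3m$. There $h_0<0\le h_2$, and
\[
h_1(x)\le-3m\big(x_1+\tfrac R2\big)+(x_1+R)+16rm^2\le9m^2-20rm^2+24rm<0 .
\]
So $h=h_2$ near $x$. In the maximum defining $h_2(x)$, fix $t$ and replace $z\ne\bar z$ by $\bar z$. With $u:=z-\bar z$, the value increases by at least
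\[
8\|u\|^2-4\|u\|_1-m|q_z-q_{\bar z}|\ge8\|u\|^2-5\|u\|_1>0,
\]
where we used $\|u\|_1\le\|u\|^2$ for integer vectors. It follows that $\nabla h(x)=(t,4\bar z)$, where $t$ is the projection of $(x_1-q_{\bar z})/(1+\kappa)$ onto $[-m,m]$.

By induction, for all $k\ge2$ we have $w^k=(t_k,4\bar z)$ and $x^{k+1}=(t_k+v_1,4\bar z+v')$, where
\[
t_2=-m,\qquad t_{k+1}-t^*=\frac{t_k-t^*}{1+\kappa}.
\]
Since $|t_2-t^*|\ge m/2\ge1$, for $k\ge3$ we obtain
\[
\|x^{k+1}-x^k\|=\kappa(1+\kappa)^{-(k-2)}|t_2-t^*|\ge\kappa e^{-\kappa k}.
\]
The first three steps have length at least one, so \eqref{slow} holds. All iterates have norm at most $2R\le2G$.

\emph{Step 4: the expectation.} By Proposition~\ref{pr:runs}, $\delta_k\ge\frac12\kappa^2e^{-2\kappa k}$. Our assumption on $\epsilon$ gives $\kappa^2/2\ge G^{-2r}\ge\sqrt\epsilon$. Therefore
\[
N_\epsilon(v)\ge\frac1{2\kappa}\log\frac{\kappa^2}{2\epsilon}\ge\frac{m^r}4\log\frac1\epsilon .
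\]
The cube $[0,1]^r$ has Gaussian measure at least $3^{-r}$, and $m\ge G/(50r)$. This proves \eqref{lowE}.
\end{proof}

In this example $\Delta\le7G^2$. So, in the stated range of $\epsilon$, the bound \eqref{lowE} and Theorem~\ref{th:upper} with $\theta=1$ differ by a factor depending only on $r$.

\begin{remark}
A bounded boost does not remove the obstruction. Let $x^*$ be the limit of the sequence above. On the segment from $x^3$ to $x^*$, Step 3 gives $\nabla\phi_v(x)=\frac\kappa{1+\kappa}(x-x^*)$. Suppose that $(1+\lambda_{\max})\kappa\le1/2$, and start BDCA, or BSSM with $H_k=I$ and $\beta_k\le1$, at $x^3$. The iterates stay on the segment, and each iteration multiplies the error by at least $1-(1+\lambda_{\max})\kappa$. As $\epsilon\to0$, the number of iterations is again at least of order $m^r\log(1/\epsilon)/(1+\lambda_{\max})$.
\end{remark}

\section{Conclusions}\label{s:concl}
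For small $\sigma/G$ and small $\epsilon$, the smoothed iteration-complexity of descent methods for DC programming has order $(G/\sigma)^r\log(1/\epsilon)$. The logarithmic dependence on the tolerance follows from the convexity of the two components alone, and holds even where the K\L-property fails with positive probability. The exponent of the noise is the dimension of the range of $\partial h$, so the bound is polynomial when the concave part has fixed rank.

As usual in smoothed analysis, these results concern the perturbed problem. Three questions remain open. Our upper and lower constants differ by a factor $r^{O(r)}$. In Theorem~\ref{th:noKL} the slow initial point depends on the tilt, and we do not know whether DCA converges linearly for almost every pair of tilt and initial point. Finally, the counting argument uses monotonicity of the objective values, so it does not cover inertial or non-monotone variants.

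\begin{thebibliography}{99}
\bibitem{AKT} H. Abbaszadehpeivasti, E. de Klerk and A. Taylor, \emph{On the convergence rate of the boosted difference-of-convex algorithm (DCA)}, arXiv:2510.16569.
\bibitem{AKZ} H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, \emph{On the rate of convergence of the difference-of-convex algorithm (DCA)}, arXiv:2109.13566.
\bibitem{An} N. T. An, \emph{Secant acceleration of DC iterations}, arXiv:2612.00895.
\bibitem{AV} F. J. Arag\'on Artacho and P. T. Vuong, \emph{The boosted difference of convex functions algorithm for nonsmooth functions}, SIAM J. Optim., 30 (2020), pp. 980--1006.
\bibitem{AMR} D. Arthur, B. Manthey and H. R\"oglin, \emph{Smoothed analysis of the $k$-means method}, J. ACM, 58 (2011), Article 19.
\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, \emph{Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp. 3319--3363.
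\bibitem{CC} D. Cortild and C. Cartis, \emph{From worst-case to smoothed complexity in continuous optimization}, arXiv:2611.14282.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim., 26 (2016), pp. 513--534.
\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika, 17 (1970), pp. 1--20.
\bibitem{FSS} O. P. Ferreira, E. M. Santos and J. C. O. Souza, \emph{Boosted scaled subgradient method for DC programming}, arXiv:2103.10757.
\bibitem{FPR} J. H. G. Fu, D. Pokorn\'y and J. Rataj, \emph{Kinematic formulas for sets defined by differences of convex functions}, Adv. Math., 311 (2017), pp. 796--832.
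\bibitem{GT} S. Gratton and Ph. L. Toint, \emph{Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof}, arXiv:2601.15970.
\bibitem{LHP} H. A. Le Thi, V. N. Huynh and T. Pham Dinh, \emph{Convergence analysis of difference-of-convex algorithm with subanalytic data}, J. Optim. Theory Appl., 179 (2018), pp. 103--126.
\bibitem{LP} H. A. Le Thi and T. Pham Dinh, \emph{DC programming and DCA: thirty years of developments}, Math. Program., 169 (2018), pp. 5--68.
\bibitem{PZ} D. Pavlica and L. Zaj\'\i\v cek, \emph{On the directions of segments and $r$-dimensional balls on a convex surface}, J. Convex Anal., 14 (2007), pp. 149--167.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
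\bibitem{ST} D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004), pp. 385--463.
\bibitem{Y} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp. 495--515.
\end{thebibliography}

\end{document}
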